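# Exact Bayesian Representations of Softmax Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian bounds for counterfactual risk minimization apply to distributions over deterministic rules, whereas the policies trained in practice are usually softmax policies. We ask how much KL divergence is needed to represent a softmax policy *exactly* by such a distribution. Suppose the features have norm at most $B$, and the parameters lie within $R/B$ of the logging policy's. We give a closed-form representation with divergence at most $\frac{11}{8}R^2$, in any dimension and for any number of actions. We then study the best possible representation. Its cost is asymptotic to $\frac{\pi}{4}R^2$ as $R\to0$. As $R\to\infty$, the constant is strictly larger, and it is attained by Gaussian posteriors with a random variance.

## 1 Introduction

A system that chooses actions, such as a recommender, is often improved by training a new policy on the logs of the old one. The logs are biased toward the old policy's choices, so one would like a guarantee on the new policy before deploying it. *Counterfactual risk minimization* (CRM) [18] addresses this by minimizing an upper bound on the risk.

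London and Sandler [10] obtained such bounds by viewing a stochastic policy as a posterior over deterministic hypotheses. Their analysis motivates *logging policy regularization* (LPR), which penalizes the squared distance between the new softmax parameters and the old ones. Later work sharpened the PAC-Bayesian inequalities [2, 15, 16]. However, there is a mismatch between the analysis and the method. The method trains a softmax policy, while the analysis concerns a *mixed logit* policy, whose weights are perturbed by Gaussian noise. The two agree only as the noise vanishes, in which case the KL divergence blows up.

Existing results do not remove this mismatch. Every policy is a mixture of deterministic rules [15], but that statement does not control the divergence from a prior. The Gumbel representation of the softmax [2, 10] puts a point mass on the weights, so its divergence from any prior on the weights is infinite for all but countably many parameters. Derandomization by smoothness [9] adds a penalty, which for linear models grows with the number of classes.

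In this work, we ask whether the mismatch is necessary. *Over all hypothesis spaces, priors and posteriors, what is the least KL divergence at which softmax policies can be reproduced exactly?* To our knowledge, this question has not been studied.

We first show that the LPR penalty is itself the KL divergence of an exact representation, with a coefficient that depends on neither the dimension nor the number of actions. PAC-Bayesian risk bounds therefore apply to softmax policies with no approximation error. We then find the optimal coefficient near the logging policy, which is $\pi/4$. We end by proving that, far from the logging policy, no construction improves on Gaussian posteriors with a random variance.

## 2 Preliminaries

Let $\mathcal A=\{1,\dots,k\}$ be the actions and $\Delta_k$ the probability simplex. The *risk*, $\mathrm{Risk}(\pi)$, of a policy $\pi$ is one minus its expected reward, where rewards lie in $[0,1]$. We are given i.i.d. examples $S=(x_i,a_i,p_i,r_i)_{i=1}^n$. Here $a_i$ is drawn in context $x_i$ from a logging policy with full support, $p_i$ is its propensity and $r_i$ is its reward. For $\tau\in(0,1)$, the truncated inverse propensity score (IPS) estimator is
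$$\hat R_\tau(\pi,S)=1-\frac1n\sum_{i=1}^n r_i\frac{\pi(a_i\mid x_i)}{\max\{p_i,\tau\}}.$$
Given features $\phi(x,a)\in\mathbb R^d$ with $\|\phi(x,a)\|\le B$, the *softmax policy* is $\varsigma_\mu(a\mid x)\propto\exp(\mu\cdot\phi(x,a))$. We fix a reference parameter $\mu_0$, typically that of the logging policy. Throughout, $G$ denotes a standard Gaussian vector that is independent of the other variables, and $I(\cdot\,;\cdot)$ denotes mutual information.

### 2.1 Bayesian Counterfactual Risk Minimization

London and Sandler use the hypotheses $x\mapsto\arg\max_a\{w\cdot\phi(x,a)+\gamma_a\}$, with independent standard Gumbel variables $\gamma_a$. Their posterior has $w\sim\mathcal N(\mu,\sigma^2I)$ and their prior has $w\sim\mathcal N(\mu_0,\sigma_0^2I)$. The resulting bound discounts the estimated softmax reward by $\exp(-\sigma^2B^2/2)$, and its complexity term is
$$\frac{\|\mu-\mu_0\|^2}{\sigma_0^2}+d\ln\frac{\sigma_0^2}{\sigma^2}.$$
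Removing $d$ requires $\sigma=\sigma_0$. Balancing the bias, of order $\sigma^2$, against the deviation, of order $1/(\sigma\sqrt n)$, then gives the rate $n^{-1/3}$.

### 2.2 Exact Representations

It is convenient to normalize. Put $\theta=B(\mu-\mu_0)$, and identify a context with the pair $x=(q,\phi)$, where $q_a=\varsigma_{\mu_0}(a\mid x)$ and $\phi_a=\phi(x,a)/B$. The softmax policy becomes
$$\pi_\theta(a\mid x)=\frac{q_ae^{\theta\cdot\phi_a}}{\sum_bq_be^{\theta\cdot\phi_b}}.$$
Let $\mathcal X_{d,k}$ be the set of all pairs in which $q\in\Delta_k$ has positive entries and $\phi_1,\dots,\phi_k$ lie in the unit ball of $\mathbb R^d$.

A *hypothesis space* is a standard Borel space $\mathcal H$ with a measurable evaluation map, $(h,x)\mapsto h(x)\in\mathcal A$. An *exact representation* on $\Theta\subseteq\mathbb R^d$ consists of a hypothesis space, a prior $P$, and a Markov kernel $\theta\mapsto Q_\theta$, such that
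$$\Pr_{h\sim Q_\theta}\{h(x)=a\}=\pi_\theta(a\mid x)\qquad\text{for all }\theta\in\Theta,\ x\in\mathcal X_{d,k},\ a\in\mathcal A.$$
The hypothesis is drawn without seeing the context. We define the *cost* at radius $R$ as
$$\Gamma(R)=\sup_{d,k}\ \inf\ \sup_{\|\theta\|\le R}\mathrm{KL}(Q_\theta\,\|\,P),$$
where the infimum is over all exact representations on the ball of radius $R$.

To build a representation, it suffices to find a randomized *decoder* for each context.

**Lemma 1.** *Let $P$ be a distribution on a standard Borel space $\Omega$, and let $(Q_\theta)_{\theta\in\Theta}$ be a Markov kernel with $Q_\theta\ll P$. Suppose that each $x\in\mathcal X_{d,k}$ has a measurable $D_x:\Omega\to\Delta_k$ with $\mathbb E_{Q_\theta}[D_x]=\pi_\theta(\cdot\mid x)$ for all $\theta\in\Theta$. Then there is an exact representation on $\Theta$ whose divergences are $\mathrm{KL}(Q_\theta\|P)$.*

We defer the proof to Appendix A.1.

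## 3 Corrected Mixed Logit Models

We make two changes to the mixed logit model: the variance is random, and the action probabilities receive a correction.

Fix a context. Append the coordinate $(1-\|\phi_a\|^2)^{1/2}$ to each $\phi_a$, and the coordinate $0$ to $\theta$. This leaves the policy unchanged, so in this section we take the features to be unit vectors in $\mathbb R^{d+1}$. For $w\in\mathbb R^{d+1}$, let $s_a(w)=\pi_w(a\mid x)$. Let $m$ and $C$ be the mean and covariance of $\phi_a$ under $a\sim s(w)$, and define
$$c_a=\phi_a-2m,\qquad \alpha_a=2\|m\|^2-2\phi_a\cdot m,\qquad \beta_a=\alpha_a^2-4c_a^\top Cc_a+4\operatorname{tr}(C^2).$$

**Lemma 2.** *Let $\Delta$ denote the Laplacian in $w$. Then $\Delta s_a=\alpha_as_a$ and $\Delta^2s_a=\beta_as_a$. Moreover, $\alpha_a\le4$ and $\beta_a\ge-8$.*

We defer the proof to Appendix A.2. These bounds are *relative* to $s_a$, however unlikely the action. This is why the number of actions will play no role.

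### 3.1 Computing the Action Probabilities

Let $v_\star=\frac1{\sqrt2}\arctan\frac1{\sqrt2}\in(0.435,0.436)$. Let the variance $V$ have density $\sqrt2\sin(\sqrt2v)$ on $(0,v_\star)$, with its remaining mass, $\cos(\sqrt2v_\star)=\sqrt{2/3}$, at $v_\star$. Define
$$D_x(a\mid v,w)=\begin{cases}s_a(w)\,(1+\beta_a/8),&v<v_\star,\\ s_a(w)\,(1-\alpha_a/4),&v=v_\star.\end{cases}$$
By Lemma 2, these numbers are nonnegative. They sum to one, because $\sum_as_a=1$ implies $\sum_a\Delta s_a=\sum_a\Delta^2s_a=0$. Our hypotheses are
$$h_{v,w,\gamma}(x)=\arg\max_a\ \{\ln D_x(a\mid v,w)+\gamma_a\}.$$
The posterior $Q_\theta$ draws $V$, then $w\sim\mathcal N(\theta,VI)$, and independent standard Gumbel variables $\gamma_a$. The prior is $P=Q_0$.

**Theorem 1.** *For every $d$ and $k$, this is an exact representation on $\mathbb R^d$, and*
$$\mathrm{KL}(Q_\theta\,\|\,P)=\tfrac12\,\mathbb E[V^{-1}]\,\|\theta\|^2\le\tfrac{11}{8}\|\theta\|^2.$$

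*Proof.* Let $H_vf=\mathbb E[f(\theta+\sqrt v\,G)]$. All derivatives of $s_a$ are bounded, so the heat equation, $\frac{d}{dv}H_vf=\frac12H_v\Delta f$, applies to $s_a$ and $\Delta s_a$. Consider
$$\Phi(v)=H_v\Big[\cos(\sqrt2v)\,s_a-\frac{\sin(\sqrt2v)}{2\sqrt2}\,\Delta s_a\Big].$$
When we differentiate, the two terms in $\Delta s_a$ cancel, leaving
$$\Phi'(v)=-\sqrt2\sin(\sqrt2v)\,H_v\big[s_a+\tfrac18\Delta^2s_a\big].$$
We have $\Phi(0)=\pi_\theta(a\mid x)$. By the choice of $v_\star$, we also have $\Phi(v_\star)=\cos(\sqrt2v_\star)H_{v_\star}[s_a-\frac14\Delta s_a]$. Therefore,
$$\pi_\theta(a\mid x)=\Phi(v_\star)-\int_0^{v_\star}\Phi'(v)\,dv=\mathbb E\big[D_x(a\mid V,\theta+\sqrt V\,G)\big].$$
By the Gumbel-max identity, the right-hand side is the probability that $h(x)=a$ under $Q_\theta$.

The variables $V$ and $\gamma$ have the same law under the prior and the posterior. Given $V$, the divergence between the two Gaussians is $\|\theta\|^2/(2V)$. Finally, since $\sin z\le z$,
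$$\mathbb E[V^{-1}]\le\frac{\sqrt{2/3}}{v_\star}+2v_\star<\frac{11}4.\qquad\blacksquare$$

**Remark 1.** For two actions, a representation of this kind follows from the fact that the logistic distribution is a scale mixture of normals [1, 17]. Obtaining exactness by randomizing the amount of information about a parameter is also the principle behind Bernoulli factories [6, 13]. What Theorem 1 adds is a single mixing law that serves every context and every number of actions.

### 3.2 Risk Bounds

Any risk bound stated for arbitrary posteriors now holds for softmax policies. We record two instances. The first uses an inequality of Catoni's type [4]. The second uses the logarithmic smoothing inequality of Sakhi et al. [16].

**Theorem 2.** *Fix $\mu_0\in\mathbb R^d$, $\lambda>0$ and $\tau,\delta\in(0,1)$, and let $\Lambda(\mu)=\frac{11}8B^2\|\mu-\mu_0\|^2+\ln\frac1\delta$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\mu\in\mathbb R^d$:*
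$$\mathrm{Risk}(\varsigma_\mu)\le1-\frac{\lambda}{e^\lambda-1}\Big(1-\hat R_\tau(\varsigma_\mu,S)-\frac{\Lambda(\mu)}{\lambda\tau n}\Big),\tag{1}$$
$$\mathrm{Risk}(\varsigma_\mu)\le1-\frac1{\lambda n}\sum_{i=1}^n\varsigma_\mu(a_i\mid x_i)\ln\Big(1+\frac{\lambda r_i}{p_i}\Big)+\frac{\Lambda(\mu)}{\lambda n}.\tag{2}$$

*Proof.* Write $z=(x,a,p,r)$, and let $\ell(h,z)\ge0$ have a bounded exponential moment. By Markov's inequality and the Donsker–Varadhan formula, with probability at least $1-\delta$, every $Q$ satisfies
$$\mathbb E_{h\sim Q}\Big[\frac1n\sum_i\ell(h,z_i)-\ln\mathbb E_ze^{\ell(h,z)}\Big]\le\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}n.$$
For (1), take $\ell=\lambda\tau r\,\mathbf 1\{h(x)=a\}/\max\{p,\tau\}\in[0,\lambda]$. Convexity gives $\ln\mathbb E_ze^\ell\le(e^\lambda-1)\tau(1-\mathrm{Risk}(h))$. For (2), take $\ell=\mathbf 1\{h(x)=a\}\ln(1+\lambda r/p)$, for which $\ln\mathbb E_ze^\ell\le\lambda(1-\mathrm{Risk}(h))$. In both cases the resulting expressions are linear in the indicators $\mathbf 1\{h(x)=a\}$. Substituting the posterior of Theorem 1 and rearranging completes the proof. $\blacksquare$

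With $\lambda$ of order $n^{-1/2}$, (1) has the rate $n^{-1/2}$, and it involves neither $d$ nor $k$. Its minimizer is the minimizer of
$$\hat R_\tau(\varsigma_\mu,S)+\frac{11B^2}{8\lambda\tau n}\|\mu-\mu_0\|^2.$$
This is the IPS-LPR objective of [10]. Thus, for any fixed positive regularization parameter, IPS-LPR minimizes a risk bound for the very policy that it outputs.

**Remark 2.** Vector contraction [11] also gives dimension-free $n^{-1/2}$ rates for softmax classes, with a dependence on $k$. It does not produce a posterior, so it cannot be substituted into PAC-Bayesian inequalities as above.

## 4 When the Posterior Is Arbitrary

We chose Gaussian noise for convenience. We now ask whether a different construction could be cheaper.

Call a distribution $\nu$ on $[0,\infty)$ *admissible* if, for every $d$, $k$ and $x\in\mathcal X_{d,k}$, there is a measurable $D_x:[0,\infty)\times\mathbb R^d\to\Delta_k$ such that, for $T\sim\nu$,
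$$\pi_\theta(a\mid x)=\mathbb E\big[D_x(a\mid T,\sqrt T\,\theta+G)\big]\qquad\text{for all }\theta\in\mathbb R^d,\ a\in\mathcal A.\tag{3}$$
In other words, the softmax can be decoded from a Gaussian posterior with random precision $T$. The associated divergence is $\frac12\mathbb E[T]\|\theta\|^2$, so the best Gaussian coefficient is
$$\kappa=\inf\big\{\tfrac12\mathbb E_\nu[T]:\nu\text{ is admissible}\big\}.$$

**Theorem 3.** *For every $R>0$,*
$$\frac\pi4R^2\le\Gamma(R)\le\kappa R^2.$$
*Both inequalities are asymptotically sharp:*
$$\lim_{R\to0}\frac{\Gamma(R)}{R^2}=\frac\pi4\qquad\text{and}\qquad\lim_{R\to\infty}\frac{\Gamma(R)}{R^2}=\kappa.$$
*The infimum defining $\kappa$ is attained, and $\frac\pi4<\kappa\le\frac{11}8$.*

In particular, suppose that exact representations of any kind achieve $\mathrm{KL}(Q_\theta\|P)\le c\|\theta\|^2+c'$ for all $d$, $k$ and $\theta$. Then a Gaussian representation achieves $c\|\theta\|^2$.

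**Remark 3.** In a single context, $\mathrm{KL}(\pi_\theta(\cdot\mid x)\,\|\,q)=\int_0^1t\operatorname{Var}_{a\sim\pi_{t\theta}}(\theta\cdot\phi_a)\,dt\le\frac12\|\theta\|^2$, and the constant is sharp for small $\theta$. Near the logging policy, drawing the hypothesis before seeing the context therefore costs a factor of exactly $\pi/2$. A similar minimization over joint distributions with given marginals is used to measure the cost of simulating quantum channels [12].

We prove Theorem 3 through three propositions.

### 4.1 A Lower Bound

**Proposition 1.** *For every $R>0$, we have $\Gamma(R)\ge\frac\pi4R^2$.*

*Proof.* Take an exact representation with $k=2$ whose divergences on the ball of radius $R$ are at most $K$. Let $e$ and $u$ be independent and uniform on the unit sphere of $\mathbb R^d$, and draw $h\sim Q_{Re}$. Then $I(e;h)\le K$.

Consider the context with $q=(\frac12,\frac12)$ and $\phi=(u,-u)$. Let $\sigma_h(u)$ be $1$ if $h$ selects the first action there, and $-1$ otherwise. Exactness says that $\mathbb E[\sigma_h(u)\mid e,u]=\tanh(R\,e\cdot u)$. Using $z\tanh(Rz)\ge Rz^2-R^3z^4/3$ and the second and fourth moments of $e\cdot u$,
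$$\frac Rd-\frac{R^3}{d(d+2)}\le\mathbb E\big[(e\cdot u)\,\sigma_h(u)\big]\le\mathbb E\big|\mathbb E[e\mid h]\cdot u\big|=\mathbb E\big\|\mathbb E[e\mid h]\big\|\;\mathbb E|u_1|.$$
Since $\mathbb E\exp(y\cdot e)\le\exp(\|y\|^2/(2d))$ for all $y$, the Donsker–Varadhan formula gives $I(e;h)\ge\frac d2\,\mathbb E\|\mathbb E[e\mid h]\|^2$. Hence
$$R-\frac{R^3}{d+2}\le\sqrt{2K}\,\sqrt d\,\mathbb E|u_1|.$$
This holds for every $d$ and every $K>\Gamma(R)$. We conclude by noting that $\sqrt d\,\mathbb E|u_1|\to\sqrt{2/\pi}$. $\blacksquare$

### 4.2 Near the Logging Policy

The lower bound uses only two actions. To match it, we must show that further actions cost nothing to first order. This is the content of the next lemma.

**Lemma 3.** *Let $\phi_1,\dots,\phi_M$ lie in the unit ball of $\mathbb R^d$, with average $\bar\phi$. There is a measurable $D:\mathbb R^d\to\Delta_M$ such that, for every $i$,*
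$$\mathbb E[D_i(G)]=\frac1M\qquad\text{and}\qquad\mathbb E[G\,D_i(G)]=\sqrt{\frac2\pi}\,\frac{\phi_i-\bar\phi}M.$$

*Proof.* Call $D$ *balanced* if it satisfies the first condition. The balanced maps form a convex, weakly compact subset of $L^2$, so their moment tuples, $(\mathbb E[GD_i(G)])_i$, form a compact convex set. For any $t_1,\dots,t_M\in\mathbb R^d$ with average $\bar t$,
$$\sum_it_i\cdot(\phi_i-\bar\phi)=\sum_i(t_i-\bar t)\cdot\phi_i\le\sum_i\|t_i-\bar t\|.$$
By the separation theorem, it therefore suffices to prove
$$\sup_{D\text{ balanced}}\ \sum_it_i\cdot\mathbb E[GD_i(G)]\ge\sqrt{\frac2\pi}\,\frac1M\sum_i\|t_i-\bar t\|.\tag{4}$$
By continuity, we may assume that the $t_i$ are distinct.

For $\epsilon>0$, let $f(y)=\epsilon\ln\sum_i\exp((t_i\cdot y+b_i)/\epsilon)$. Choose $b\in\mathbb R^M$ to minimize $\mathbb Ef(G)-\frac1M\sum_ib_i$. A minimizer exists, since this function is invariant under common shifts of the $b_i$ and is at least $\max_ib_i-\frac1M\sum_ib_i$. Stationarity says that the softmax weights $D_i=\partial f/\partial b_i$ are balanced. Hence $F=\nabla f=\sum_iD_it_i$ has $\mathbb EF(G)=\bar t$.

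The Maurey–Pisier inequality [14, Theorem 2.2] states that a smooth Lipschitz map $F$ satisfies $\mathbb E\|F(G)-\mathbb EF(G)\|\le\frac\pi2\,\mathbb E\|F'(G)G'\|$, where $F'$ is the Jacobian and $G'$ is an independent copy of $G$. Here $F'$ is positive semidefinite. The triangle inequality in its eigenbasis gives $\mathbb E_{G'}\|F'G'\|\le\sqrt{2/\pi}\operatorname{tr}F'$. Thus, by Gaussian integration by parts,
$$\sum_it_i\cdot\mathbb E[GD_i(G)]=\mathbb E\operatorname{tr}F'(G)\ge\sqrt{2/\pi}\;\mathbb E\|F(G)-\bar t\|.$$

Now let $\epsilon\to0$. Except with probability $O(\sqrt\epsilon)$, uniformly in $b$, the scores $t_i\cdot G+b_i$ are pairwise at least $\sqrt\epsilon$ apart. In that case $\max_iD_i(G)\ge1-Me^{-1/\sqrt\epsilon}$. So $\mathbb E\|F(G)-\bar t\|$ differs by $o(1)$ from $\mathbb E\sum_iD_i(G)\|t_i-\bar t\|=\frac1M\sum_i\|t_i-\bar t\|$, which proves (4). $\blacksquare$

**Remark 4.** Lemma 3 says that the centered features are dominated in the convex order by $\sqrt{\pi/2}\,G$. Such domination holds for all subgaussian vectors with some universal constant [20], but we need the sharp constant for the unit ball.

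Lemma 3 gives a decoder that matches the softmax to first order at $\theta=0$. The remainder is quadratic in $\theta$, so it can be corrected at a cost that is quartic in $\theta$.

**Proposition 2.** *As $R\to0$, we have $\Gamma(R)\le\frac\pi4R^2+O(R^{8/3})$.*

We defer the proof to Appendix A.3.

### 4.3 Far from the Logging Policy

At large radii, we can extract a Gaussian representation from an arbitrary one. We draw the parameter at random in a very high dimension, and use optimal transport to express what the hypothesis reveals about it as a random shift. A randomly embedded context is, asymptotically, affected only by this shift. The squared length of the shift becomes the precision $T$.

**Proposition 3.** *There is an admissible $\nu$ with $\frac12\mathbb E_\nu[T]\le\liminf_{R\to\infty}\Gamma(R)/R^2$.*

We defer the proof to Appendix A.4.

*Proof of Theorem 3.* By Theorem 1, the law of $1/V$ is admissible (the decoder integrates out the extra coordinate), so $\kappa\le11/8$. Lemma 1 gives $\Gamma(R)\le\kappa R^2$. Proposition 3 then gives the limit at infinity and shows that $\kappa$ is attained. Propositions 1 and 2 give the lower bound and the limit at zero.

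It remains to show that $\kappa>\pi/4$. Let $\nu$ attain $\kappa$, and apply (3) with $d=1$, $q=(\frac12,\frac12)$ and $\phi=(1,-1)$. For some $g$ with $|g|\le1$,
$$\tanh\theta=\mathbb E\big[g(T,\sqrt T\theta+G)\big]=\mathbb E\big[g(T,G)\,e^{\sqrt T\theta G-T\theta^2/2}\big].$$
If $T$ were bounded, the right-hand side would extend to an entire function, whereas $\tanh$ has poles. So $T$ is unbounded, and in particular not constant.

The densities of $\mathcal N(z,1)$ and $\mathcal N(0,1)$ are within $\sqrt{2/\pi}\,|z|$ in $L^1$. Hence $\tanh\theta\le\sqrt{2/\pi}\,\theta\,\mathbb E\sqrt T$ for $\theta>0$. Letting $\theta\to0$ and using the strict form of Jensen's inequality, we obtain $2\kappa=\mathbb E[T]>(\mathbb E\sqrt T)^2\ge\pi/2$. $\blacksquare$

The argument about poles also shows that no fixed variance gives an exact representation, whatever the decoder.

## 5 Conclusion

We have shown that softmax policies are exactly Bayesian policies, with logging policy regularization as their KL divergence. The bias and the dependence on dimension in the mixed logit analysis can both be removed. Over all exact representations, the cost per unit of squared radius tends to $\pi/4$ near the logging policy, and to the best Gaussian coefficient, $\kappa$, far from it. We have not determined the numerical value of $\kappa$. Our bounds show that the explicit construction is within a factor of $1.76$ of optimal at every radius.

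## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 1

We first choose the decoders to be jointly measurable. Let $\mathcal D$ be the set of measurable maps $\Omega\to\Delta_k$, modulo $P$-null sets, with the weak topology of $L^2(P;\mathbb R^k)$. It is compact and metrizable. Each map $D\mapsto\mathbb E_{Q_\theta}[D]$ is continuous on $\mathcal D$, as one sees by approximating $dQ_\theta/dP$ in $L^1$ by bounded functions.

The pairs $(x,D)$ for which $D$ decodes $x$ therefore form a closed set with nonempty compact sections. By the Kuratowski–Ryll-Nardzewski theorem [8], this set has a Borel selector, $x\mapsto D_x$. Take conditional expectations of $D_x$ along a refining sequence of finite partitions that generates the $\sigma$-algebra of $\Omega$. These are jointly measurable in $(x,\omega)$, and for each $x$ they converge $P$-almost surely to $D_x$. Their limit, set to the uniform distribution where it does not exist, is a jointly measurable version.

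Now adjoin independent standard Gumbel variables to the prior and to every posterior, and let $h_{\omega,\gamma}(x)=\arg\max_a\{\ln D_x(a\mid\omega)+\gamma_a\}$. This is an exact representation, and the divergences are unchanged. $\blacksquare$

### A.2 Proof of Lemma 2

We have $\nabla s_a=s_a(\phi_a-m)$, and the Jacobian of $m$ is $C$. Since the features are unit vectors, $\operatorname{tr}C=1-\|m\|^2$. Thus
$$\Delta s_a=s_a\big(\|\phi_a-m\|^2-\operatorname{tr}C\big)=\alpha_as_a.$$
Writing $\alpha_b=-2m\cdot(\phi_b-m)$, we get $\Delta m=\sum_b\alpha_bs_b\phi_b=-2Cm$. Consequently,
$$\nabla\alpha_a=-2Cc_a,\qquad\Delta\alpha_a=4\operatorname{tr}(C^2)-2c_a\cdot\Delta m=4\operatorname{tr}(C^2)+4c_a^\top Cm.$$
The product rule now gives
$$\frac{\Delta^2s_a}{s_a}=\alpha_a^2+2(\phi_a-m)\cdot\nabla\alpha_a+\Delta\alpha_a=\beta_a.$$

For the inequalities, first note that $\alpha_a\le2\|m\|^2+2\|m\|\le4$. Next, let $\eta=c_a^\top Cc_a/\|c_a\|^2$, with $\eta=0$ if $c_a=0$. Then $0\le\eta\le1-\|m\|^2$ and $\operatorname{tr}(C^2)\ge\eta^2$. Since $\|c_a\|^2=1+2\alpha_a$,
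$$\beta_a\ge\alpha_a^2-8\alpha_a\eta+4\eta^2-4\eta\ge\alpha_a^2-8\alpha_a\eta-1.$$
If $\alpha_a\le0$, this is at least $-1$. Otherwise, $2\|m\|\le2\|m\|^2+\frac12$ gives $\alpha_a\le4\|m\|^2+\frac12$, and hence $\eta\le\frac98-\frac14\alpha_a$. Then
$$\beta_a\ge3\alpha_a^2-9\alpha_a-1\ge-\tfrac{31}4.\qquad\blacksquare$$

### A.3 Proof of Proposition 2

Let $M=\lceil R^{-2/3}\rceil$. We take $R$ small enough that $M\ge4$, $64R^2\le\frac12$ and $200M^{3/2}R^2\le1$. The prior and the posteriors will be mixtures of two components on disjoint spaces, with weights $1-1/M$ and $1/M$. Fix a context $(q,\phi)$, and let $m=\sum_aq_a\phi_a$.

*The main component.* Given $y\in\mathbb R^d$, draw actions $a_1,\dots,a_M$ independently from $q$. Apply Lemma 3 to their features, and output $a_i$ with probability $D_i(y)$. Write the overall probability of outputting $a$ as $q_a\ell_a(y)$. An action must be drawn before it can be output, so $0\le\ell_a\le M$. Averaging the identities of Lemma 3 over the draws gives
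$$\mathbb E\ell_a(G)=1,\qquad\mathbb E[G\ell_a(G)]=\sqrt{2/\pi}\,(1-1/M)(\phi_a-m).$$
In particular, $\mathbb E[\ell_a(G)^2]\le M$.

On this component, the prior is $\mathcal N(0,I)$ and the posterior is $\mathcal N(c\theta,I)$, where $c=\sqrt{\pi/2}\,(1-1/M)^{-2}<3$. Define a remainder $f_a$ by
$$\pi_\theta(a\mid x)=\Big(1-\frac1M\Big)q_a\,\mathbb E\ell_a(c\theta+G)+\frac1M\,q_a\big(1+Mf_a(\theta)\big).\tag{5}$$
Then $\sum_aq_af_a=0$ and $f_a(0)=0$. By the choice of $c$, we also have $\nabla f_a(0)=0$.

*Linearizing the remainder.* We expand $f_a$ in tensor powers of $\theta$, measuring the coefficients in Hilbert–Schmidt norm. First,
$$\frac{\pi_\theta(a\mid x)}{q_a}=\frac1{1+\psi(\theta)},\qquad\text{where }\psi(\theta)=\sum_bq_b\big(e^{\theta\cdot(\phi_b-\phi_a)}-1\big).$$
The $j$th coefficient of $\psi$ has norm at most $2^j/j!$. The norm is multiplicative under tensor products, so the coefficient norms of $\sum_{l\ge0}(-\psi)^l$ are bounded by the Taylor coefficients of $1/(2-e^{2z})$. This function is less than $3$ at $z=1/4$, so its $j$th coefficient is at most $3\cdot4^j$.

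Second, the Hermite expansion of $\ell_a$ gives $\mathbb E\ell_a(y+G)=\sum_j\langle L_j,y^{\otimes j}\rangle$, where $\sum_jj!\,\|L_j\|^2=\mathbb E[\ell_a(G)^2]\le M$. Combining the two expansions, for $\|\theta\|\le R$,
$$f_a(\theta)=\sum_{j\ge2}\langle A_{a,j},\theta^{\otimes j}\rangle,\qquad\|A_{a,j}\|\le3\cdot4^j+\sqrt M\,3^j\le3\sqrt M\,4^j.$$
In the Hilbert space $\mathcal F=\bigoplus_{j\ge2}(\mathbb R^d)^{\otimes j}$, put $\Psi=((8\theta)^{\otimes j})_{j\ge2}$ and $\zeta_a=(8^{-j}A_{a,j})_{j\ge2}$. Summing geometric series, we find
$$f_a(\theta)=\langle\Psi,\zeta_a\rangle,\qquad\|\zeta_a\|\le\sqrt M,\qquad\|\Psi\|\le100R^2.$$
The vector $\Psi$ depends only on $\theta$, and $\zeta_a$ depends only on the context.

*The correcting component.* We adapt the positive-part construction of Kochen and Specker [7]. Under the prior, let $g$ be an isonormal Gaussian process on $\mathcal F$, generated by a sequence of independent standard normals. Let $\epsilon=2M^{3/2}\|\Psi\|\le1$. The posterior has density
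$$1-\epsilon+\epsilon\sqrt{2\pi}\,\big(g(\Psi/\|\Psi\|)\big)_+$$
with respect to the prior, or density $1$ if $\Psi=0$. Its KL divergence is at most its $\chi^2$ divergence, which is $(\pi-1)\epsilon^2$.

The decoder draws $a$ and $b$ independently from $q$. It outputs $a$ with probability
$$\frac12+\frac{\|\zeta_a-\zeta_b\|}{4\sqrt M}\operatorname{sign}g(\zeta_a-\zeta_b)\in[0,1],$$
and $b$ otherwise. Jointly Gaussian standard normals $X,Y$ with correlation $\rho$ satisfy $\mathbb E[X_+\operatorname{sign}Y]=\rho/\sqrt{2\pi}$. The posterior mean of the displayed probability is therefore $\frac12(1+Mf_a-Mf_b)$. Accounting for both orders of the pair, action $a$ is output with probability
$$\sum_bq_aq_b(1+Mf_a-Mf_b)=q_a(1+Mf_a).$$

By (5) and Lemma 1, the mixture yields an exact representation. Its divergence is at most
$$\Big(1-\frac1M\Big)\frac{c^2R^2}2+\frac{(\pi-1)\epsilon^2}M=\frac\pi4R^2+O\Big(\frac{R^2}M+M^2R^4\Big)=\frac\pi4R^2+O(R^{8/3}),$$
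with constants that do not depend on $d$ or $k$. $\blacksquare$

### A.4 Proof of Proposition 3

We use two facts about the standard Gaussian measure $\mathcal N$ on $\mathbb R^N$. Let $\omega$ be any distribution on $\mathbb R^N$.

* **Transportation** [19]. There is a coupling of $X\sim\omega$ and $Z\sim\mathcal N$ with $\mathbb E\|X-Z\|^2\le2\,\mathrm{KL}(\omega\|\mathcal N)$. An optimal coupling can be chosen measurably in $\omega$ [21, Corollary 5.22].
* **Entropy contraction** [3, Theorem 5.2.1, for the Ornstein–Uhlenbeck semigroup]. If $X\sim\omega$ and $\rho\in[0,1]$, then the law of $\rho X+\sqrt{1-\rho^2}\,G$ has divergence at most $\rho^2\,\mathrm{KL}(\omega\|\mathcal N)$ from $\mathcal N$.

Contraction inequalities of this kind were used by Hadar et al. [5] to bound the communication needed to estimate a correlation.

*Step 1: Defining the precision.* Choose radii $1\le R_j\to\infty$ along which $\Gamma(R)/R^2$ tends to its lower limit, $\kappa'$. This limit is finite by Theorem 1. For each $j$, choose a dimension $N_j\ge jR_j^2$. Take an exact representation for $\mathcal X_{N_j,j}$ on the ball of radius $R_j$, with divergences at most $\Gamma(R_j)+1$. It also serves any $k\le j$ actions: we split one action into copies with identical features, and merge the copies on output. We suppress the index $j$ where possible.

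Draw $\xi\sim\mathcal N(0,I_N)$, set $\theta=R\xi/\|\xi\|$, and draw $h\sim Q_\theta$. Then $I(\xi;h)\le\Gamma(R)+1$. Apply the transportation inequality to the conditional law of $\xi$ given $h$. We obtain a standard Gaussian vector $Z$, *independent of $h$*, with $\mathbb E\|\xi-Z\|^2\le2I(\xi;h)$. Let
$$J=\frac{\xi-Z}R,\qquad T=\|J\|^2,\qquad\text{so that}\qquad\mathbb E[T]\le\frac{2(\Gamma(R)+1)}{R^2}.$$
The laws $\nu_j$ of $T$ are tight. Passing to a subsequence, they converge weakly to some $\nu$ with $\mathbb E_\nu[T]\le2\kappa'$. No context has been chosen so far. We will show that $\nu$ is admissible.

*Step 2: Embedding a context.* Fix $d$, $k$ and $x=(q,\phi)\in\mathcal X_{d,k}$. For a matrix $U\in\mathbb R^{N\times d}$, let $x(U)\in\mathcal X_{N,k}$ have probabilities $q$ and features $U\phi_a/\max\{\sqrt N,\|U\phi_a\|\}$.

Fix a target parameter $t\in\mathbb R^d$. Take $j\ge k$ large enough that $\rho=\|t\|/R$ satisfies $2\rho^2\le1$. Let $W$ be an $N\times d$ standard Gaussian matrix, independent of $(\xi,h,Z)$, and put
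$$U=\frac{\xi t^\top}R+W\Big(I_d-\frac{tt^\top}{R^2}\Big)^{1/2}.$$
Marginally, $U$ is a standard Gaussian matrix, so $\|U\phi_a\|/\sqrt N\to\|\phi_a\|\le1$ in probability. Moreover, $\theta\cdot U\phi_a/\sqrt N$ equals $(\|\xi\|/\sqrt N)\,t\cdot\phi_a$ plus a centered Gaussian of variance at most $R^2/N\le1/j$. It therefore tends to $t\cdot\phi_a$ in probability. Given $(\xi,W)$, the hypothesis has law $Q_\theta$. By exactness and bounded convergence,
$$\Pr\{h(x(U))=a\}=\mathbb E\big[\pi_\theta(a\mid x(U))\big]\longrightarrow\pi_t(a\mid x).\tag{6}$$

*Step 3: Replacing correlation by a shift.* Let $\tilde U=Jt^\top+W$. We claim that the total variation distance between $(h,U)$ and $(h,\tilde U)$ tends to zero. This is trivial if $t=0$, so let $e=t/\|t\|$. On the orthogonal complement of $e$, both matrices agree with $W$, and this part of $W$ is independent of $(\xi,h,Z,We)$. It remains to compare
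$$Ue=\|t\|J+\rho Z+\sqrt{1-\rho^2}\,We\qquad\text{and}\qquad\tilde Ue=\|t\|J+We.$$
With fresh standard Gaussian vectors $G_1,G_2,G_3$, define
$$Y=\|t\|J+G_1/\sqrt2,\qquad Z'=\sqrt2\rho\,Z+\sqrt{1-2\rho^2}\,G_2.$$
Then $(h,Ue)$ has the law of $(h,\,Y+Z'/\sqrt2)$, and $(h,\tilde Ue)$ has the law of $(h,\,Y+G_3/\sqrt2)$. Since $Z'$ is standard Gaussian, data processing bounds the KL divergence between these laws by $I(h,Y;Z')$. Entropy contraction, applied to the conditional law of $Z$ given $(h,Y)$, yields
$$I(h,Y;Z')\le2\rho^2\,I(h,Y;Z).$$
Because $Z$ is independent of $h$,
$$I(h,Y;Z)=I(Y;Z\mid h)\le I(Y;h,Z,J)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\|t\|J,\tfrac12I_N)\,\big\|\,\mathcal N(0,\tfrac12I_N)\big)=\|t\|^2\,\mathbb E[T].$$
The divergence is thus at most $2\|t\|^4\mathbb E[T]/R^2$, which tends to zero. Pinsker's inequality proves the claim. Hence $\Pr\{h(x(\tilde U))=a\}$ has the same limit as (6).

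*Step 4: Extracting a decoder.* Let $u=J/\|J\|$, or a fixed unit vector if $J=0$. Then
$$\tilde U=u\,(\sqrt T\,t+G)^\top+(I_N-uu^\top)W,\qquad\text{where }G=W^\top u.$$
The vector $G$ is standard Gaussian and independent of $(h,J,(I_N-uu^\top)W)$. Define
$$D_j(a\mid T,y)=\Pr\Big\{h\big(x(uy^\top+(I_N-uu^\top)W)\big)=a\ \Big|\ T\Big\}.$$
This decoder does not depend on $t$. By Step 3, for every $t\in\mathbb R^d$,
$$\mathbb E_{T\sim\nu_j}\big[D_j(a\mid T,\sqrt T\,t+G)\big]\longrightarrow\pi_t(a\mid x).\tag{7}$$

Let $\mathsf M_j$ be the law of $(T,G,A)$, where $T\sim\nu_j$ and $A\sim D_j(\cdot\mid T,G)$. These laws are tight. Let $\mathsf M$ be a subsequential weak limit. Its $(T,G)$-marginal is $\nu\otimes\mathcal N(0,I_d)$, and we define $D_x(\cdot\mid T,G)$ as the conditional law of $A$ under $\mathsf M$.

The likelihood ratio $L_t=\exp(\sqrt T\,t\cdot G-T\|t\|^2/2)$ is continuous and nonnegative, and the left-hand side of (7) equals $\mathbb E_{\mathsf M_j}[\mathbf 1\{A=a\}L_t]$. By the portmanteau theorem,
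$$\mathbb E_{T\sim\nu}\big[D_x(a\mid T,\sqrt T\,t+G)\big]=\mathbb E_{\mathsf M}\big[\mathbf 1\{A=a\}L_t\big]\le\pi_t(a\mid x).$$
Both sides sum to one over $a$, so equality holds for every $a$ and $t$. Since $d$, $k$ and $x$ were arbitrary, $\nu$ is admissible. $\blacksquare$
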